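\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\newcommand{\bR}{\mathbb R}
\newcommand{\bT}{\mathbb T}
\newcommand{\al}{\alpha}
\newcommand{\ph}{\varphi}
\newcommand{\La}{\Lambda}
\newcommand{\Range}{\mathcal R}
\newcommand{\Prob}{\mathrm P}
\newcommand{\one}{\mathbf 1}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Uniform convergence of quantile functions\\ on a segment: a proof from the definitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let probability measures on a segment converge in distribution to a measure whose support is the whole segment. By a theorem of Bogoya, B\"ottcher, and Maximenko, their quantile functions then converge uniformly. We prove this in a few lines, by testing the convergence on finitely many piecewise linear functions. The proof needs neither the portmanteau lemma, nor pointwise convergence of quantiles, nor continuity of the limiting quantile function, nor Dini's second theorem. We also deduce the version for collections of real numbers and a corrected version for samples of a Riemann integrable function.
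\end{abstract}

\section{Introduction and main results}\label{sec:intro}

Szeg\H{o}'s limit theorem describes the eigenvalues of a large Hermitian Toeplitz matrix through their averages against test functions. Bogoya, B\"ottcher, Grudsky, and Maximenko \cite{BBGM} found that, for a bounded symbol with connected essential range, these averages locate every single eigenvalue up to a uniformly small error. Afterwards Bogoya, B\"ottcher, and Maximenko \cite{BBM} isolated the statement about probability measures that lies behind this fact. This note gives a simpler proof of that statement.

All measures below are Borel probability measures on $\bR$. The \emph{distribution function} and the \emph{quantile function} of such a measure $\mu$ are
\[
F_\mu(v):=\mu(-\infty,v],\qquad
Q_\mu(p):=\inf\{v\in\bR\colon F_\mu(v)\ge p\}\quad(0<p<1).
\]
The \emph{support} $\supp(\mu)$ consists of the points all of whose neighborhoods have positive measure. It is closed and has full measure, so a bounded connected support is a segment $[a,b]$, possibly with $a=b$. When the support is bounded, $Q_\mu$ is bounded and nondecreasing, and one sets $Q_\mu(0):=Q_\mu(0^+)$ and $Q_\mu(1):=Q_\mu(1^-)$.

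The main theorem is the following. Atoms are allowed in all the measures.

\begin{theorem}[{\cite[Theorem 1.1]{BBM}}]\label{thm:measures}
Let $\La,\mu_1,\mu_2,\ldots$ be Borel probability measures on $\bR$ with $\supp(\La)=[a,b]$ and $\supp(\mu_n)\subseteq[a,b]$ for all $n$. If
\begin{equation}\label{eq:weak}
\lim_{n\to\infty}\int\ph\,d\mu_n=\int\ph\,d\La
\end{equation}
for all bounded continuous functions $\ph$ on $\bR$, then
\[
\lim_{n\to\infty}\ \sup_{0\le p\le1}|Q_{\mu_n}(p)-Q_\La(p)|=0.
\]
\end{theorem}

The proof in \cite{BBM} has five steps. A criterion from \cite{BBGM} shows that $Q_\La$ is continuous. The portmanteau lemma gives convergence of the distribution functions at continuity points. A second quoted lemma turns this into pointwise convergence of the quantile functions on $(0,1)$. A separate argument settles $p=0$ and $p=1$. Finally, Dini's second theorem on monotone functions makes the convergence uniform. The generalization in \cite[Theorem 10]{BESV} follows the same plan. For Toeplitz matrices with an even symbol that is strictly monotone on $[0,\pi]$, the proof of \cite[Theorem 7]{BESV} argues by contradiction along subsequences instead.

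Another route goes through optimal transport. Theorem~\ref{thm:measures} follows from an inequality of Jylh\"a and Rajala \cite[Theorem 1.1]{JR} between the transport distances $W_1$ and $W_\infty$, once one knows that $W_1$ metrizes \eqref{eq:weak} on a segment and that $W_\infty$ is the uniform distance between quantile functions. Their inequality holds for measures with compact connected support in any complete metric space, and is proved by rerouting a transport plan along chains of small sets.

Our proof uses none of these results. We cut $[a,b]$ into cells of length $h$ and show that, for large $n$, a single list of numbers interlaces the values at the nodes of both $F_{\mu_n}$ and $F_\La$. The position of $p$ in this list then confines $Q_{\mu_n}(p)$ and $Q_\La(p)$ to the same interval of length $2h$.

The tools are classical. Squeezing a piecewise linear function between two indicators is the usual device in proofs of the portmanteau lemma (see \cite[Lemma 2.2]{Vaart} for that lemma). Combining a finite grid with monotonicity is familiar from the theorems of Dini, P\'olya, and Glivenko--Cantelli. It is also standard to bound the distance between quantile functions by comparing shifted distribution functions; see \cite{BL}. What we add is only the way these tools are combined: the integrals of the test functions against $\mu_n$ themselves form the interlacing list, so no intermediate convergence statement is needed.

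Two further theorems are derived from Theorem~\ref{thm:measures} in \cite{BBM}, and we include them for completeness. Let $X$ be a real measurable function on a probability space $(\Omega,\mathcal F,\Prob)$. Its \emph{essential range} $\Range(X)$ and its quantile function $Q_X$ are the support and the quantile function of its law $\Prob\circ X^{-1}$. Collections of real numbers $\al^{(n)}_1,\ldots,\al^{(n)}_{d(n)}$ with $d(n)\to\infty$ are called \emph{asymptotically distributed as $X$} if
\begin{equation}\label{eq:distr}
\lim_{n\to\infty}\frac1{d(n)}\sum_{j=1}^{d(n)}\ph(\al^{(n)}_j)=\int_\Omega\ph\circ X\,d\Prob
\end{equation}
for all continuous $\ph$ with compact support.

\begin{theorem}[{\cite[Theorem 1.2]{BBM}}]\label{thm:tuples}
Let $\Range(X)=[a,b]$, and let the collections $a\le\al^{(n)}_1\le\dots\le\al^{(n)}_{d(n)}\le b$ be asymptotically distributed as $X$. Then
\[
\lim_{n\to\infty}\ \max_{1\le j\le d(n)}\ \sup_{\frac{j-1}{d(n)}\le u\le\frac j{d(n)}}|\al^{(n)}_j-Q_X(u)|=0.
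\]
In particular, $\max_j|\al^{(n)}_j-Q_X(j/d(n))|\to0$.
\end{theorem}

Theorem 1.3 of \cite{BBM} replaces the values of $Q_X$ by sorted samples of $X$. As printed it is false, because a sample may fall far from the essential range. Barbarino et al.\ \cite[Remark 2.2]{BEGMSV} give a counterexample, the indicator of $\{1\}$ on $[0,1]$. They prove a corrected statement, for more general grids, when $\Range(X)=[\inf X,\sup X]$. In the setting of \cite{BBM}, the exact condition is as follows.

\begin{theorem}\label{thm:Riemann}
In addition to the hypotheses of Theorem~\ref{thm:tuples}, suppose that $\Omega$ is a bounded interval with normalized Lebesgue measure and that $X$ is Riemann integrable. Cut $\Omega$ into $d(n)$ intervals of equal length, evaluate $X$ at one point of each, and sort the values as $v^{(n)}_1\le\dots\le v^{(n)}_{d(n)}$. Then, as $n\to\infty$,
\[
\max_j|\al^{(n)}_j-v^{(n)}_j|\to0
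\quad\text{if and only if}\quad
\max_j\dist(v^{(n)}_j,[a,b])\to0.
\]
In particular, both relations hold if $X(\Omega)\subseteq[a,b]$.
\end{theorem}

Section~\ref{sec:qu} contains two observations on quantile functions, and Section~\ref{sec:proofs} the proofs of the three theorems. Section~\ref{sec:Toeplitz} returns to Toeplitz matrices. The examples in Section~\ref{sec:examples} show where the hypotheses enter the proof.

\section{Elementary properties of the quantile function}\label{sec:qu}

For every measure $\mu$ and every $p\in(0,1)$,
\begin{equation}\label{eq:trap}
F_\mu(s)<p\le F_\mu(t)\quad\Longrightarrow\quad s\le Q_\mu(p)\le t,
\end{equation}
because the set whose infimum is $Q_\mu(p)$ contains $t$ and contains no point of $(-\infty,s]$. This is all that Theorem~\ref{thm:measures} requires. The next known fact is used only to reach the endpoints of the intervals for $u$ in Theorem~\ref{thm:tuples}.

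\begin{proposition}\label{prop:cont}
If $\supp(\La)=[a,b]$, then $Q_\La$ is continuous on $[0,1]$.
\end{proposition}

\begin{proof}
The function $Q_\La$ is nondecreasing with values in $[a,b]$. If it had a jump, it would miss some interval $[s,t]\subseteq[a,b]$ with $s<t$. But $F_\La(s)<F_\La(t)$, and by \eqref{eq:trap} every $p$ strictly between these two numbers has $Q_\La(p)\in[s,t]$.
\end{proof}

\section{Proofs of the main results}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:measures}]
If $a=b$, all the measures coincide. Otherwise fix an integer $m\ge1$, and put $h=(b-a)/m$ and $t_k=a+kh$ for $k\in\mathbb Z$. For $1\le k\le m$, let $\ph_k$ equal $1$ on $(-\infty,t_{k-1}]$, equal $0$ on $[t_k,\infty)$, and be linear on $[t_{k-1},t_k]$. Integrating $\one_{(-\infty,t_{k-1}]}\le\ph_k\le\one_{(-\infty,t_k]}$ against any measure $\mu$ gives
\begin{equation}\label{eq:ramp}
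F_\mu(t_{k-1})\le\int\ph_k\,d\mu\le F_\mu(t_k).
\end{equation}
For $\mu=\La$ both inequalities are strict, since $0<\ph_k<1$ on $(t_{k-1},t_k)$ and $\La(t_{k-1},t_k)>0$. Hence, by \eqref{eq:weak}, for all large $n$ the $m$ numbers $c_k:=\int\ph_k\,d\mu_n$ satisfy
\begin{equation}\label{eq:interlace}
F_\mu(t_{k-1})\le c_k\le F_\mu(t_k)\qquad\text{for both }\mu=\mu_n\text{ and }\mu=\La.
\end{equation}
Both measures are concentrated on $[a,b]$, so \eqref{eq:interlace} also holds for $c_0:=0$ and $c_{m+1}:=1$.

Fix such an $n$. Every $p\in(0,1)$ satisfies $c_k<p\le c_{k+1}$ for some $k\in\{0,\ldots,m\}$. Then $F_\mu(t_{k-1})<p\le F_\mu(t_{k+1})$ for both measures, so by \eqref{eq:trap} both $Q_{\mu_n}(p)$ and $Q_\La(p)$ lie in $[t_{k-1},t_{k+1}]$. Thus
\[
|Q_{\mu_n}(p)-Q_\La(p)|\le 2(b-a)/m
\]
for all $p\in(0,1)$ and, by taking limits, for $p=0$ and $p=1$. Since $m$ is arbitrary, the theorem follows.
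\end{proof}

\begin{remark}
Only finitely many limits are used for each $m$, so the proof applies to nets without change. It also gives an estimate of the same type as that in \cite{JR}. Let $a<b$ and $h=(b-a)/m$, and suppose that every open subinterval of $[a,b]$ of length $h/2$ has $\La$-measure at least $\eta$. Then for $\mu=\La$ both gaps in \eqref{eq:ramp} are at least $\eta/2$, because $\ph_k\ge1/2$ on the left half of the cell and $\ph_k\le1/2$ on the right half. As $h\ph_k$ is $1$-Lipschitz, \eqref{eq:interlace} holds as soon as $|\int\ph\,d\mu_n-\int\ph\,d\La|\le h\eta/2$ for all bounded $1$-Lipschitz $\ph$. In that case $\sup_p|Q_{\mu_n}(p)-Q_\La(p)|\le2h$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:tuples}]
Let $\La$ be the law of $X$, and let $\mu_n$ be the average of the Dirac measures at $\al^{(n)}_1,\ldots,\al^{(n)}_{d(n)}$. All these measures are concentrated on $[a,b]$, where any continuous function agrees with a compactly supported one. So \eqref{eq:distr} implies \eqref{eq:weak}, and Theorem~\ref{thm:measures} gives $\varepsilon_n:=\sup_p|Q_{\mu_n}(p)-Q_X(p)|\to0$. For $(j-1)/d(n)<u<j/d(n)$ we have $Q_{\mu_n}(u)=\al^{(n)}_j$, whence $|\al^{(n)}_j-Q_X(u)|\le\varepsilon_n$. By Proposition~\ref{prop:cont}, this inequality extends to the two endpoints.
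\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Riemann}]
Let $\kappa(v)$ be the point of $[a,b]$ nearest to $v$. The map $\kappa$ is continuous and nondecreasing, and $\kappa\circ X=X$ almost everywhere. For continuous $\ph$, the function $\ph\circ\kappa\circ X$ is Riemann integrable. Convergence of its Riemann sums shows that the sorted collections $(\kappa(v^{(n)}_j))_j$ are asymptotically distributed as $X$. Applying Theorem~\ref{thm:tuples} to them and to $(\al^{(n)}_j)_j$, we get
\[
\max_j|\al^{(n)}_j-\kappa(v^{(n)}_j)|\to0.
\]
Since $|v-\kappa(v)|=\dist(v,[a,b])$, the triangle inequality gives both implications.
\end{proof}

\section{Applications to Toeplitz matrices}\label{sec:Toeplitz}

We recall how the maximum norm theorems of \cite{BBGM} follow, by the deduction used in \cite{BBM}. Give the unit circle $\bT$ its normalized Lebesgue measure. For $f\in L^\infty(\bT)$ with Fourier coefficients $f_k$, put $T_n(f)=(f_{j-k})_{j,k=1}^n$. This matrix is a compression of the operator of multiplication by $f$ on $L^2(\bT)$.

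\subsection*{Eigenvalues}

Let $f$ be real with $\Range(f)=[a,b]$. Then $aI\le T_n(f)\le bI$, so the eigenvalues $\lambda^{(n)}_1\le\dots\le\lambda^{(n)}_n$ lie in $[a,b]$. Szeg\H{o}'s theorem says that they are asymptotically distributed as $f$; see \cite{BS}. Theorem~\ref{thm:tuples} therefore gives
\[
\lim_{n\to\infty}\max_{1\le j\le n}|\lambda^{(n)}_j-Q_f(j/n)|=0.
\]

\subsection*{Singular values}

For complex $f$, the singular values $s^{(n)}_1\le\dots\le s^{(n)}_n$ lie in $[0,\|f\|_\infty]$. The Avram--Parter theorem says that they are asymptotically distributed as $|f|$; see again \cite{BS}. If $\Range(|f|)=[0,\|f\|_\infty]$, it follows that
\[
\lim_{n\to\infty}\max_{1\le j\le n}|s^{(n)}_j-Q_{|f|}(j/n)|=0.
\]

\section{Examples on the role of the hypotheses}\label{sec:examples}

It is known from \cite{BBGM,BBM} that neither the connectedness of $\supp(\La)$ nor the inclusion of the supports can be omitted from Theorem~\ref{thm:measures}. Each corresponds to one step of the proof above. We write $\delta_x$ for the Dirac measure at $x$.

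\begin{example}
Connectedness makes \eqref{eq:ramp} strict for $\La$. Take $\La=\frac12(\delta_0+\delta_1)$ and $\mu_n=(1-\frac1n)\La+\frac1n\delta_1$. Then \eqref{eq:weak} holds and $\supp(\mu_n)\subseteq\supp(\La)$. However, the open cells in $[0,1]$ have $\La$-measure zero, and indeed $Q_{\mu_n}(1/2)=1$ while $Q_\La(1/2)=0$.
\end{example}

\begin{example}
The inclusion of the supports lets the list $(c_k)$ start at $0$ and end at $1$. Let $\La$ be Lebesgue measure on $[0,1]$ and $\mu_n=(1-\frac1n)\La+\frac1n\delta_2$. Then \eqref{eq:weak} holds, and so does \eqref{eq:interlace} for $0\le k\le m$ and large $n$. But for $m\ge2$ it fails at $k=m+1$, and indeed $Q_{\mu_n}(1)=2$ while $Q_\La(1)=1$.
\end{example}

\end{document}
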